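# A Short Proof of Asymptotic Optimality in Sequential Joint Detection and Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinhard, Fauß and Zoubir proposed a threshold rule for stopping a joint detection and estimation procedure, and stated that it is asymptotically optimal as the tolerated errors vanish. We give a short, self-contained proof of a corrected form of this theorem. A correction is unavoidable, since under the original assumptions the rule can have infinite expected run-length. We add one assumption, that some fixed-sample procedure is accurate enough, and make explicit a condition on the cost coefficients that the original proof uses. Counterexamples show that neither can be omitted. The proof examines the posterior only at deterministic sample sizes and only in probability. The added assumption is verified for all three applications of the original paper.

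## 1. Introduction

A receiver that decodes a symbol often has to estimate the noise power as well, and a radar that detects a target also has to locate it. In such problems a decision and an estimate are drawn from the same data, and both must be reliable. If the data arrive one sample at a time, one must also choose when to stop. The optimal stopping rule is expensive to compute, which makes simple rules with an asymptotic guarantee attractive.

### 1.1. State-of-the-Art

The Bayesian treatment of joint detection and estimation goes back to Middleton and Esposito [2]. Yılmaz *et al.* [3] studied a sequential version. Reinhard *et al.* [4, 5] minimized the expected run-length under error constraints by dynamic programming. A recent overview is [6].

Bickel and Yahav [7, 8] introduced the rule that stops once the posterior risk $Y_n$ is at most $c(n+1)$, where $c$ is the cost of a sample. It is asymptotically optimal (AO) as $c\to0$ if $nY_n$ has a positive, finite almost sure limit and $\sup_n n\mathsf E[Y_n]<\infty$.

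Reinhard *et al.* [1, Theorem 2] transferred this rule to the joint problem. Their argument, the only one we know of, has four ingredients:

- exponential almost sure convergence of the posterior probabilities;
- a Bernstein–von Mises theorem from [9];
- the pathwise optimality theorem of [8];
- the theorem of [8] that passes from paths to expectations.

The moment bound for the last ingredient is inferred in [1] from the finiteness of an almost sure limit. That inference is not valid, and the theorem is false as printed.

### 1.2. Contributions and Outline

We prove the corrected theorem without invoking any of these four results. Three observations replace them.

1. At stopping, the posterior cost is at most the run-length plus one. An upper bound therefore needs only the expected run-length, which is bounded by a sum of fixed-time probabilities.
2. The posterior cost is a supermartingale, so any competing stopping time can be rounded up to a coarse grid. A lower bound therefore needs only finitely many fixed times.
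3. The true parameter can be exchanged with a draw from the posterior. This controls the tails and the peaks of the posterior at once. Its covariance can then be found without tests, uniform likelihood expansions or continuity of the prior.

Several tools are borrowed. Controlling the run-length through a moment bound, and checking that bound with moment estimators, are ideas of [8]. The likelihood expansion in Lemma 1 is the elementary pointwise case of a standard one [9, Lemma 2.1]. Working under the joint law of parameter and data, where a good estimator forces the posterior to concentrate, goes back to Doob and Le Cam [10, 11]. The exchange in item 3 is known in statistical physics as the Nishimori identity [12]. The limit in Lemma 1 and the supermartingale property are classical.

Section 2 states the problem and Section 3 contains the entire proof. Section 4 gives the counterexamples, Section 5 treats the applications of [1], and Section 6 concludes.

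## 2. Problem Formulation

The index $H\in\{1,\dots,M\}$ of the true hypothesis is random, with $P(H=m)>0$. Given $H=m$, the parameter $\Theta\in\mathbb R^{K_m}$ has a Lebesgue density. Given $H=m$ and $\Theta=\theta$, the observations $X_1,X_2,\dots$ are independent and identically distributed (iid) with density $p(x\mid m,\theta)$.

### 2.1. Notations and Assumptions

Probabilities refer to the joint law of $H$, $\Theta$ and the data. Convergence in probability is written $\xrightarrow{P}$, and *tight* means bounded in probability. We put $p_{m,n}=P(H=m\mid X_{1:n})$. The mean and covariance of $\Theta$ given $H=m$ and $X_{1:n}$ are $\hat\theta_{m,n}$ and $\Sigma_{m,n}$. The log-likelihood of one observation under the true hypothesis is $\ell_\theta$.

The assumptions of [1] are the following. In A3, A5 and A6, $\theta$ is the true parameter.

- **A1** $H$ and $\Theta$ do not change over time.
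- **A2** Under each hypothesis, each component of $\Theta$ has positive, finite variance.
- **A3** Fisher's information exists, and its inverse has positive, finite trace almost surely. In particular, the score $\dot\ell_\theta(X_1)$ exists almost surely.
- **A4** Sampling distributions that belong to different hypotheses have positive, finite Kullback–Leibler divergence.
- **A5** For $\theta',\theta''$ in a neighborhood of $\theta$, almost surely $|\ell_{\theta'}-\ell_{\theta''}|\le f_\theta\|\theta'-\theta''\|$, where $f_\theta(X_1)$ is square integrable given $H$ and $\Theta=\theta$.
- **A6** For a positive definite matrix $A=A(H,\theta)$,
$$\mathsf E[\ell_\theta(X_1)-\ell_{\theta+u}(X_1)\mid H,\Theta=\theta]=\tfrac12u^\top Au+o(\|u\|^2).$$

From now on $A$ stands for $A(H,\Theta)$. We add one assumption, which takes the place of the moment bound left unproved in [1].

- **A7** There are decision rules $\tilde\delta_n$ and estimators $\tilde\theta_{m,n}$, based on $X_{1:n}$, such that $nP(\tilde\delta_n\ne H)\to0$ and the sequence $n\|\tilde\theta_{H,n}-\Theta\|^2$ is uniformly integrable.

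These auxiliary procedures need not be efficient, and the stopping rule does not use them. In Section 5 they are built from sample moments.

### 2.2. The Optimal Stopping Problem

Let $\lambda_m,\mu_m>0$ be cost coefficients. Deciding for $m$ and reporting the estimate $a$ incurs the loss $\lambda_H$ if $H\neq m$, and the loss $\mu_m\|a-\Theta\|^2$ if $H=m$. The best estimate is $\hat\theta_{m,n}$. Hence the posterior cost of deciding for $m$, and the smallest posterior cost, are

$$
D_{m,n}=\sum_{i\ne m}\lambda_i\,p_{i,n}+\mu_m\,p_{m,n}\operatorname{Tr}\Sigma_{m,n},\qquad g_n=\min_m D_{m,n}. \tag{1}
$$

The policy of [1] stops at

$$
\tau=\min\{n\ge0:\ g_n\le n+1\}, \tag{2}
$$

chooses an index $\delta$ that minimizes $D_{m,\tau}$, and reports $\hat\theta_{\delta,\tau}$. Its detection and estimation errors are

$$
\alpha^m=P(\delta\ne m\mid H=m),\qquad \beta^m=\mathsf E\big[\mathbf 1_{\{\delta=m\}}\|\hat\theta_{m,\tau}-\Theta\|^2\mid H=m\big].
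$$

## 3. Asymptotically Optimal Procedures

Consider a sequence of coefficient vectors whose policies meet nominal error levels that tend to zero, so that all $\alpha^m,\beta^m\to0$. Following [1], the rule (2) is called AO if, along this sequence,

$$
\frac{\mathsf E[\tau+g_\tau]}{\inf_s\mathsf E[s+g_s]}\longrightarrow1, \tag{3}
$$

where $s$ ranges over all stopping times.

The natural scale of the run-length is

$$N=\max\{\lambda_1,\dots,\lambda_M,\mu_1,\dots,\mu_M\}^{1/2}.$$

We call the sequence *balanced* if the normalized coefficients $\lambda_m/N^2$ and $\mu_m/N^2$ are bounded away from zero. This is the regime of the proof in [1], which takes them to stay positive in the limit.

The next theorem collects the properties of the cost function that are needed.

**Theorem 1.** *Under A1–A7, the following statements hold.*

1. *The sequence $(g_n)_{n\ge0}$ is a nonnegative supermartingale.*
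2. *There is a constant $C$, depending only on the model, such that $\mathsf E[g_n]\le CN^2/(n+1)$ for all $n\ge0$.*
3. *Suppose that $N\to\infty$, that $\lambda_m/N^2\to\bar\lambda_m>0$ and $\mu_m/N^2\to\bar\mu_m>0$ for all $m$, and that $n/N\to t\in(0,\infty)$. Then*
$$g_n/N\xrightarrow{P}G/t,\qquad\text{where } G=\bar\mu_H\operatorname{Tr}A^{-1}\in(0,\infty).$$

Its proof uses one auxiliary result.

**Lemma 1.** *Under A1–A7, $n\Sigma_{H,n}\xrightarrow{P}A^{-1}$.*

*Proof.* Condition on $H=m$ and drop the index $m$. Let $\pi$ and $\pi_n$ be the prior and posterior densities. Put $\Delta_n=n^{-1/2}\sum_{i\le n}\dot\ell_\Theta(X_i)$ and

$$
q_n(h)=n^{-K/2}\pi_n(\Theta+h/\sqrt n),\qquad \psi_n(h)=q_n(0)\exp\big(h^\top\Delta_n-\tfrac12h^\top Ah\big).
$$

The function $q_n$ is a probability density with covariance $n\Sigma_n$, and $0<q_n(0)<\infty$ almost surely. The function $\psi_n$ is a multiple of the normal density with mean $A^{-1}\Delta_n$ and covariance $A^{-1}$. It suffices to show that $\Delta_n$ is tight and that

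$$
\int(1+\|h\|^2)\,|q_n-\psi_n|\,\mathrm dh\xrightarrow{P}0. \tag{4}
$$

Indeed, the mass of $\psi_n$ then tends to one, and the first and second moments of $q_n$ approach those of a normal law with tight mean and covariance $A^{-1}$.

*Step 1: fixed $h$.* Given $\Theta=\theta$, A3, A5 and dominated convergence show that

$$u_n=\sqrt n\,(\ell_{\theta+h/\sqrt n}-\ell_\theta)\longrightarrow h^\top\dot\ell_\theta\quad\text{in mean square}.$$

By A6, $\sqrt n\,\mathsf E[u_n(X_1)\mid\theta]\to-\frac12h^\top Ah$. Thus the score has conditional mean zero and finite conditional variance, so $\Delta_n$ is tight.

The log-likelihood ratio of the sample is $n^{-1/2}\sum_{i\le n}u_n(X_i)$. It differs from $h^\top\Delta_n$ by a term whose conditional mean tends to $-\frac12h^\top Ah$ and whose conditional variance tends to zero. For the prior, continuity of translation in $L^1$ gives

$$
\mathsf E\left|\frac{\pi(\Theta+h/\sqrt n)}{\pi(\Theta)}-1\right|\le\int|\pi(\theta+h/\sqrt n)-\pi(\theta)|\,\mathrm d\theta\to0 .
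$$

By Bayes' formula, $q_n(h)/\psi_n(h)\xrightarrow{P}1$ for every $h$. Moreover,

$$
1\ge\int_{\|h\|\le1}q_n\,\mathrm dh\ge q_n(0)\,e^{-\|\Delta_n\|-\|A\|}\int_{\|h\|\le1}\min\{q_n/\psi_n,1\}\,\mathrm dh .
$$

The last integral converges in mean to the volume of the unit ball, so $q_n(0)$ is tight. Hence $\psi_n(h)$ is tight, and $q_n(h)-\psi_n(h)\xrightarrow{P}0$ for every $h$.

*Step 2: tails and peaks.* For a function $\varphi\ge0$, let

$$
R_T(\varphi)=\int(1+\|h\|^2)\,\varphi(h)\,\mathbf 1_{\{\|h\|>T\text{ or }\varphi(h)>T\}}\,\mathrm dh .
$$

Draw $\Theta'$ from $\pi_n$, independently of $\Theta$ given the data. Then $(\Theta',X_{1:n})$ has the same law as $(\Theta,X_{1:n})$, and $V_n=\sqrt n(\Theta'-\Theta)$ has conditional density $q_n$ given $(\Theta,X_{1:n})$. The equality in law has two consequences:

- The variable $q_n(V_n)=n^{-K/2}\pi_n(\Theta')$ has the law of $q_n(0)$, so it is tight.
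- The variable $\|V_n\|^2\le2n\|\Theta'-\tilde\theta_n\|^2+2n\|\Theta-\tilde\theta_n\|^2$ is uniformly integrable, by A7.

Therefore, as $T\to\infty$ and uniformly in $n$,

$$
\mathsf E[R_T(q_n)]=\mathsf E\big[(1+\|V_n\|^2)\mathbf 1_{\{\|V_n\|>T\text{ or }q_n(V_n)>T\}}\big]\to0 .
$$

Also $R_T(\psi_n)\xrightarrow{P}0$ as $T\to\infty$, uniformly in $n$. This holds because $\psi_n(h)\le B_ne^{-h^\top Ah/4}$ with the tight factor $B_n=q_n(0)\exp(\Delta_n^\top A^{-1}\Delta_n)$.

Finally, since $|q_n-\psi_n|\le\max\{q_n,\psi_n\}$, the integral in (4) is at most

$$
(1+T^2)\int_{\|h\|\le T}\min\{|q_n-\psi_n|,T\}\,\mathrm dh+R_T(q_n)+R_T(\psi_n).
$$

For fixed $T$, the first term tends to zero in mean, by Step 1 and bounded convergence. Letting $n\to\infty$ and then $T\to\infty$ proves (4). ∎

*Proof of Theorem 1.* The decision and estimate that are optimal at time $n$ remain available at time $n+1$. Hence $\mathsf E[g_{n+1}\mid X_{1:n}]\le g_n$. Since $g_0<\infty$ by A2, Statement 1 follows.

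Let $e_n=1-p_{H,n}$. By A7,

$$
\mathsf E[e_n]=\mathsf E\sum_mp_{m,n}(1-p_{m,n})\le2\,\mathsf E[1-p_{\tilde\delta_n,n}]=2P(\tilde\delta_n\ne H)=o(1/n). \tag{5}
$$

The posterior mean minimizes the mean-squared error, so

$$\mathsf E[\operatorname{Tr}\Sigma_{H,n}]\le\mathsf E\|\tilde\theta_{H,n}-\Theta\|^2=O(1/n).$$

For $n=0$, the left side is finite by A2. Statement 2 now follows from

$$
g_n\le D_{H,n}\le N^2\,(e_n+\operatorname{Tr}\Sigma_{H,n}). \tag{6}
$$

For Statement 3, divide (1) by $N$. If $m=H$, the sum is at most $Ne_n$, which tends to zero in mean by (5). The remaining term tends to $G/t$ in probability by Lemma 1. If $m\ne H$, then $D_{m,n}/N\ge\lambda_H(1-e_n)/N\xrightarrow{P}\infty$. Taking the minimum over $m$ completes the proof. ∎

We can now prove the main result.

**Theorem 2.** *Assume A1–A7. Along any balanced sequence of positive coefficients whose policies meet error levels tending to zero, the rule (2) is AO in the sense of (3).*

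*Proof.* Markov's inequality and Statement 2 give

$$
P(\tau>n)\le P(g_n>n+1)\le CN^2/(n+1)^2 . \tag{7}
$$

In particular, $\tau$ is finite almost surely.

*The scale diverges.* Suppose that $N$ is bounded along a subsequence. By (7), there is a fixed $n$ with $P(\tau\le n)\ge3/4$ along it. The variable

$$W=\min\Big\{1,\ \min_{k\le n}\|\hat\theta_{H,k}-\Theta\|^2\Big\}$$

does not depend on the coefficients. It is positive almost surely, because the posteriors have densities. Choose $w>0$ with $P(W\ge w)\ge3/4$. Then

$$
\sum_mP(H=m)(\alpha^m+\beta^m)\ge\mathsf E[W\mathbf 1_{\{\tau\le n\}}]\ge w/2,
$$

which is a contradiction. Hence $N\to\infty$.

By balance, every subsequence has a further subsequence along which the normalized coefficients have positive limits. It suffices to prove (3) along such a sequence, and there Statement 3 applies.

*Upper bound.* Summing the first inequality in (7) yields

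$$
\frac{\mathsf E[\tau]}N\le\int_0^\infty P\big(g_{\lfloor tN\rfloor}>\lfloor tN\rfloor+1\big)\,\mathrm dt .
$$

By (7), the integrand is at most $\min\{1,C/t^2\}$. By Statement 3, it tends to $P(G>t^2)$ for all but countably many $t$. The integral therefore tends to $\mathsf E[\sqrt G]$, which is finite and positive. Since $g_\tau\le\tau+1$,

$$
\limsup\frac{\mathsf E[\tau+g_\tau]}N\le2\,\mathsf E[\sqrt G]. \tag{8}
$$

*Lower bound.* Fix $\varepsilon>0$ and an integer $J\ge1$, and put $k=\lceil\varepsilon N\rceil$. Let $s$ be any stopping time with finite mean, and let $s'$ be the first multiple of $k$ greater than $s$. Then $s'\le s+k$. Since $s'$ is constant on each event $\{s=n\}$, Statement 1 gives $\mathsf E[g_{s'}]\le\mathsf E[g_s]$. Thus

$$
\mathsf E[s+g_s]+k\ge\mathsf E[s'+g_{s'}]\ge\mathsf E\min\Big\{Jk,\ \min_{1\le j\le J}(jk+g_{jk})\Big\}.
$$

The right side does not depend on $s$. Divided by $N$, it converges, by Statement 3 and bounded convergence, to

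$$
\mathsf E\min\Big\{J\varepsilon,\ \min_{1\le j\le J}\Big(j\varepsilon+\frac G{j\varepsilon}\Big)\Big\}\ge\mathsf E\min\{J\varepsilon,2\sqrt G\}.
$$

Letting $J\to\infty$ and then $\varepsilon\to0$ gives

$$
\liminf\frac{\inf_s\mathsf E[s+g_s]}N\ge2\,\mathsf E[\sqrt G]. \tag{9}
$$

Together, (8) and (9) prove (3). ∎

This proof uses A7 only through Statements 2 and 3. For fixed normalized coefficients, those statements also follow from the two conditions that [1] supplies to the theorems of [8]: almost sure convergence of $ng_n/N^2$ to a positive, finite limit $G$, and boundedness of its mean. The proof therefore also covers every model in which those two conditions hold, whether or not A7 does.

## 4. Counterexamples to the Uncorrected Statement

This section is not needed for the proof. It shows that Theorem 2 fails if either A7 or balance is deleted.

### 4.1. Infinite Expected Run-Length under A1–A6

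For $t>e$, put

$$
v(t)=\frac1{t^3\log^2t},\qquad r(t)=\frac1{t^2\log t}.
$$

Take two equally likely hypotheses. Under both, $\Theta$ has density proportional to $v(|\theta|)$ on $|\theta|>e$. Under hypothesis $m$, an observation equals $0$, $1$ or $2$ with probabilities

$$
1-r(|\theta|),\qquad b\,r(|\theta|),\qquad(1-b)\,r(|\theta|),\qquad\text{where } b=\frac{2m-1+\mathbf 1_{\{\theta>0\}}}5 .
$$

These probabilities are positive and smooth in $\theta$, have nonzero derivative, and determine $(m,\theta)$. Also $\int_e^\infty t^2v(t)\,\mathrm dt=1$. Hence A1–A6 hold.

Suppose that the first $n\ge0$ observations are zero. Then $p_{1,n}=p_{2,n}=1/2$, and both posterior means vanish by symmetry. We have $t^2v=-(1/\log t)'$ and $-r'=(2\log t+1)v$. Integration by parts gives

$$
\int_e^\infty t^2v\,(1-r)^{n+1}\,\mathrm dt\ge(n+1)\int_e^\infty\frac{-r'}{\log t}(1-r)^n\,\mathrm dt\ge2(n+1)\int_e^\infty v\,(1-r)^n\,\mathrm dt .
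$$

Since $(1-r)^n\ge(1-r)^{n+1}$, both posterior variances are at least $2(n+1)$. If $\mu_1,\mu_2\ge1$, it follows that $g_n>n+1$. The rule thus cannot stop before the first nonzero observation, and

$$
\mathsf E[\tau]\ge\mathsf E\big[1/r(|\Theta|)\big]=\mathsf E\big[\Theta^2\log|\Theta|\big]=\infty .
$$

Stopping at once has the finite cost $g_0$, so the ratio in (3) is infinite.

The policy nevertheless meets vanishing error levels with balanced coefficients. Set all coefficients equal to $N^2$, so that $\bar g_n=g_n/N^2$ does not depend on $N$. The limiting frequencies of the data determine $(H,\Theta)$. Martingale convergence and (6) therefore give $\mathsf E[\bar g_n]\to0$. Statement 1 does not use A7, and it shows that $P(\tau>n)\le g_0/(n+1)\to0$. Splitting at $\{\tau<n\}$ and using optional stopping, we get, for every $n$,

$$
\sum_mP(H=m)(\alpha^m+\beta^m)=\mathsf E[\bar g_\tau]\le n/N^2+\mathsf E[\bar g_n].
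$$

All errors thus tend to zero as $N\to\infty$.

### 4.2. Unbalanced Coefficients

Take two equally likely hypotheses and observations with law $\mathcal N(\Theta,1)$. Let $\Theta$ be uniform on $(0,1)$ under the first hypothesis and on $(2,3)$ under the second. Then A1–A6 hold with $A=1$, and A7 holds as in Section 5.1. Choose $\mu_m=N^2$ and $\lambda_m=3N/2$, let $N\to\infty$, and put $n=\lfloor tN\rfloor$.

As in the proof of Theorem 1, $D_{H,n}/N\xrightarrow{P}1/t$. The posterior variances are at most one. By (5), the cost of the wrong decision, divided by $N$, therefore tends to $3/2$ in mean. Stopping at time $n$ with $t$ arbitrarily small shows that

$$\inf_s\mathsf E[s+g_s]\le(3/2+o(1))N.$$

For every $t>1$, we have $g_n/N\xrightarrow{P}1/t<t$, so $P(\tau\le n)\to1$. By Statement 1,

$$\mathsf E[g_\tau]\ge\mathsf E[g_n\mathbf 1_{\{\tau\le n\}}]\ge(1/t-o(1))N.$$

Since $\tau\ge g_\tau-1$, the rule costs at least $(2-o(1))N$. The lower limit of the ratio in (3) is thus at least $4/3$.

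Here too the errors vanish. By (7),

$$N^2\sum_mP(H=m)\beta^m\le\mathsf E[g_\tau]\le\mathsf E[\tau]+1=O(N),$$

so $\beta^m\to0$. For each fixed $k$, $g_k\to\infty$ as $N\to\infty$, so $\tau\to\infty$ almost surely. Martingale convergence and (5) then give $e_\tau\to0$ almost surely. The wrong decision costs at least $\frac32N(1-e_\tau)$, which exceeds $\tau+1\ge g_\tau$ with probability tending to one. Hence $\alpha^m\to0$.

## 5. Examples

We verify A7 for the three scenarios of [1], using one elementary fact. If $\bar Y_n$ is the average of $n$ centered iid variables with finite fourth moment, then $\mathsf E|\bar Y_n|^4=O(n^{-2})$. Consequently, $n|\bar Y_n|^2$ is uniformly integrable, and $P(|\bar Y_n|>d)=O(n^{-2})$ for each $d>0$.

### 5.1. Shift-in-Mean Scenario

The observations are Gaussian with known variance and mean $\Theta$, and the prior supports are separated by gaps. Estimate $\Theta$ by the sample mean and decide for the nearest support. The fact above gives both parts of A7.

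### 5.2. Joint Symbol Decoding and Noise Power Estimation

Here $X_i=a_H+\sqrt\Theta\,Z_i$, with distinct symbols $a_m$ and standard complex Gaussian noise $Z_i$. The inverse Gamma prior has shape greater than two, so $\mathsf E[\Theta^2]<\infty$. For $\tilde\theta_{m,n}=n^{-1}\sum_{i\le n}|X_i-a_m|^2$,

$$
n(\tilde\theta_{H,n}-\Theta)^2=\Theta^2\cdot n\Big(\frac1n\sum_{i\le n}|Z_i|^2-1\Big)^2 .
$$

This is an integrable variable times an independent, uniformly integrable sequence, so it is uniformly integrable. Decide for the symbol nearest to the sample mean $\bar X_n$. Since $\mathsf E|\bar X_n-a_H|^4=\mathsf E[\Theta^2]\,O(n^{-2})$, the error probability is $O(n^{-2})$.

### 5.3. Estimating a Random Parameter in Unknown Noise

The parameter is observed in additive Gaussian or Laplacian noise of known variance $\sigma^2$. Estimate it by the sample mean. The variables $(X_{2i}-X_{2i-1})^4$ do not depend on $\Theta$ and have moments of all orders. Their mean is $12\sigma^4$ for Gaussian noise and $18\sigma^4$ for Laplacian noise. Comparing their average with $15\sigma^4$ gives an error probability of $O(n^{-2})$.

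## 6. Conclusions

We have derived the asymptotic optimality of the rule (2) from the supermartingale property, a moment bound and a fixed-time limit in probability. The statement in [1] cannot be proved as printed. With A7 and balanced coefficients it holds for any finite number of hypotheses, for vector parameters, and without smoothness of the prior densities. We do not claim that A7 is the weakest possible repair. We have also not addressed the calibration results of [1], including the question of which nominal levels lead to balanced coefficients.
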